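# FROM SIGNED WEIGHTS TO MONOTONE DETECTORS: WHEN MEMORY HELPS IN SEQUENTIAL ERROR DETECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier scores each step of a reasoning trace, and a detector combines these scores to decide whether the current step is wrong. Common rules, such as minima, products, moving averages and CUSUM, are monotone in the earlier scores, and most are nonlinear. The existing theory of when to add or subtract history covers linear filters and a signal-to-noise ratio. We determine exactly when *any* monotone detector, with any amount of history, can improve the ROC curve of the current score. The state is a stationary, positively correlated binary Markov chain. The noise is independent of it, stationary and Gaussian, with nonnegative prediction coefficients; this includes mixtures of geometric correlations. One scalar inequality at lag one decides the question. Up to a critical observation quality, which may be zero, no detector that increases with earlier scores gains at any false-alarm rate. Above it, each rate is improved by such a detector using only two scores. Detectors that decrease with earlier scores can gain whenever the noise is not white. The reduction to one lag also holds for a class of non-Gaussian Markov noises and, in Gaussian AR(1) noise, for totally positive real-valued Markov states. Finally, for the binary state in any purely nondeterministic, nonwhite Gaussian noise, every fixed choice of signs is exponentially suboptimal as observation quality grows.

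## 1 Introduction

Step-level verifiers assess the intermediate reasoning of language models. Their scores are noisy, so a judgment about the present step often draws on earlier scores too. The usual rules take a minimum or product of correctness scores (Lightman et al., 2024; Wang et al., 2024), a moving average, a CUSUM statistic, or the posterior of a hidden Markov model with independent emissions. Each rule treats a more suspicious past as a reason to suspect the present. We call every detector with this property *adding*.

Adding can fail because the verifier's own errors persist. Anonymous (2027) analyzed this effect for linear filters. Let the state have lag-one correlation $\nu$, and let the noise be AR(1) with coefficient $\alpha$. The filter with the best signal-to-noise ratio (SNR) adds history if $\alpha<\nu$, ignores it if $\alpha=\nu$, and subtracts it if $\alpha>\nu$. That theorem does not cover the nonlinear rules above. Its authors also point out that SNR does not determine the area under the ROC curve (AUROC).

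We ask the underlying detection question: *when can any rule that adds or subtracts history detect errors better than the current score, and how much does a commitment to signs cost?* This is a constrained testing problem between two infinite-dimensional Gaussian mixtures. For a large class of noise covariances, we show that the answer to its first part is determined at lag one.

For a symmetric chain the answer has a closed form. Let $D$ be the observation quality, $\alpha$ the lag-one noise correlation, and $\kappa=\sqrt{(1-\alpha)/(1+\alpha)}$. In Gaussian noise with nonnegative prediction coefficients, no adding detector improves any point of the ROC curve if and only if

$$\frac{\operatorname{erf}(\kappa\sqrt D/2)}{\operatorname{erf}(\sqrt D/(2\kappa))}\le\frac{1-\nu}{1+\nu}.\tag{1}$$

As $D\downarrow0$, this becomes the linear criterion $\alpha\ge\nu$. At fixed $D$ the two criteria have different scales. For a slowly switching state, adding helps until the noise horizon is of the order of the *square* of the state horizon.

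1. **An exact boundary.** Theorem 1 settles when adding and subtracting help, for binary chains in Gaussian noise with nonnegative prediction coefficients. It holds at every $D$ and bounds the gain near the boundary.
2. **The reach of the one-lag reduction.** Proposition 2 treats totally positive non-Gaussian Markov noise. Theorem 2 treats totally positive Markov states in Gaussian AR(1) noise, where the single persistence $\nu$ splits into an interval.
3. **The price of fixed signs.** For binary chains in purely nondeterministic Gaussian noise, Theorem 3 shows that no detector monotone in each earlier score improves the error exponent of the current score. The Bayes detector does improve it unless the noise is white.

## 2 Related Work

**Linear memory.** The closest work is Anonymous (2027), whose model and question we adopt. Its Proposition 1 says that the current score maximizes SNR among nonnegative linear kernels exactly when the lag-$j$ noise correlation is at least $\nu^j$ for every $j$. That result needs only moments, whereas statements about ROC curves need distributional assumptions. Tan (2026) studies learned temporal aggregators that are monotone by construction. Under our model, the impossibility results below apply to any such architecture.

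**When memory pays.** For finite observation alphabets, a memoryless rule can be Bayes optimal. Exact conditions are known for memoryless channels (Phamdo & Farvardin, 1994; Ordentlich & Weissman, 2006) and for sequence detection in binary Markov noise (Alajaji et al., 1996). Lathouwers & Bechhoefer (2017) study the associated transition and find that it disappears for continuous Gaussian outputs. Our transition occurs with continuous outputs and comes from the monotonicity constraint. The Bayes exponent in Theorem 3 follows classical minimum-distance and noise-prediction ideas (Forney, 1972; Kavčić & Moura, 2000). The new part of that theorem concerns the constrained classes. Revealing neighboring states is a standard device for lower bounds; see Kaddouri & Ndaoud (2026) for a recent use.

**Stochastic order.** Our proofs rest on the link between stochastic order and coupling (Strassen, 1965; Kamae et al., 1977). Our noise class is closely related to Gaussian total positivity (Karlin & Rinott, 1983). The weak-signal threshold in Theorem 1(c) uses an idea of Mu et al. (2024): strict dominance of normalized cumulant generating functions becomes stochastic dominance after suitable independent noise is added.

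## 3 Model and Objective

**State and observations.** We index time by lag, so $j=0$ is the present. The state $S_j\in\{-1,+1\}$ is a stationary Markov chain, and $+1$ denotes an error. It moves from $-1$ to $+1$ with probability $\lambda>0$ and back with probability $\varepsilon>0$. We assume $\nu=1-\lambda-\varepsilon>0$ and write $\pi_1=\lambda/(\lambda+\varepsilon)=1-\pi_0$. By reversibility, the same transitions apply in lag order. The scores are

$$Y_j=S_j+\eta_j,\qquad \operatorname{Cov}(\eta_j,\eta_k)=R\,r_{|j-k|},\qquad R=2/D,\quad r_0=1.\tag{2}$$

Except in Proposition 2, $\eta$ is centered, stationary, Gaussian and independent of $S$, with nonsingular finite covariance matrices. We put $\alpha=r_1$. In the notation of Anonymous (2027), $Y_j=X_{t-j}/D$.

Regressing each noise value on its predecessors gives

$$\eta_j=\sum_{k=1}^j\phi_{jk}\eta_{j-k}+N_j,\qquad N_j\sim\mathcal N(0,s_j^2),\tag{3}$$

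where $\eta_0,N_1,N_2,\dots$ are independent. The noise has *nonnegative prediction coefficients* if every $\phi_{jk}\ge0$. This holds whenever $r_j=\int_{[0,1]}a^j\,\omega(da)$ for a probability measure $\omega\ne\delta_1$ (Appendix A.6). Examples are AR(1) noise, sums of independent white, AR(1) and per-trace offset components, and the power laws $r_j=(1+j)^{-\gamma}$ with $\gamma>0$.

**Detectors and objective.** A detector is a measurable, extended-real function $h(Y_0,Y_1,\dots)$.

- It is *adding* if it is nondecreasing in the sequence $(Y_j)_{j\ge1}$ under the coordinatewise order.
- It is *subtracting* if it is nonincreasing in that sequence.
- It is *signed* if, for each $j\ge1$, it is either everywhere nondecreasing or everywhere nonincreasing in $Y_j$.

Dependence on $Y_0$ is unrestricted. Every linear filter is signed. The classes are invariant under strictly increasing recalibration of the scores, so (2) only has to hold on some scale.

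Write $\mathbb P_\pm$ for the law given $S_0=\pm1$. Let $\mathrm{ROC}_h(q)$ be the power of the randomized threshold test based on $h$ with false-alarm rate $q$, and let $\mathrm{ROC}_0$ be the curve of $Y_0$.

We say that adding is **useless** if $\mathrm{ROC}_h\le\mathrm{ROC}_0$ for every adding $h$. We say that adding **helps** if each $q\in(0,1)$ admits an adding $h$, increasing in $Y_0$, with $\mathrm{ROC}_h(q)>\mathrm{ROC}_0(q)$, and some such $h$ has a larger AUROC than $Y_0$. The same terms apply to subtracting.

## 4 Monotone Discriminative Memory

### 4.1 The history seen at a fixed current score

Define

$$W_j=Y_j-r_jY_0=S_j-r_jS_0+(\eta_j-r_j\eta_0),\qquad j\ge1.$$

Given $S_0$, the sequence $W$ is independent of $Y_0$. Its stochastic order plays the role that its mean plays in the linear theory.

**Lemma 1 (Order and ROC curves).** *Suppose that under $\mathbb P_\pm$ we have $Y_0\sim\mathcal N(u_\pm,R)$ with $u_+>u_-$, and that $W$ is independent of $Y_0$ with continuous marginals.*

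*(i) If the two laws of $W$ have a coupling with $\Pr(W_j^+\le W_j^-\ \forall j)\ge1-\theta$, then $\mathrm{ROC}_h\le\mathrm{ROC}_0+\theta$ for every adding $h$.*

*(ii) If $\mathbb P_+(W_j>y)>\mathbb P_-(W_j>y)$ for some $j$ and $y$, then adding helps, through detectors that use only $(Y_0,Y_j)$.*

*Reversing the comparisons of $W$ gives the same statements for subtracting.*

Part (i) requires an order between entire histories, while part (ii) uses one coordinate. Marginal orders do not generally imply a joint order. The next theorem shows that here the first marginal is enough.

### 4.2 The exact boundary

Let $\mu_y$ be the Gaussian law with mean $y$ and variance $2(1-\alpha^2)/D$. Set

$$\nu_c=\inf_{y\in\mathbb R}\frac{\varepsilon\,\mu_y[-1-\alpha,-1+\alpha]+\lambda\,\mu_y[1-\alpha,1+\alpha]}{\mu_y[-1+\alpha,1-\alpha]},\tag{4}$$

$$\psi(t)=\frac1t\log\frac{\varepsilon+(1-\varepsilon)e^t}{1-\lambda+\lambda e^t},\qquad\psi(0)=\nu,\qquad\Lambda=\max_{t\in\mathbb R}\psi(t).\tag{5}$$

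**Theorem 1 (Monotone memory).** *Assume the binary Gaussian model (2), with nonnegative prediction coefficients.*

*(a) If $\nu\le\nu_c$, adding is useless. If $\nu>\nu_c$, adding helps through detectors that use only $(Y_0,Y_1)$, and every adding detector satisfies*

$$\mathrm{ROC}_h\le\mathrm{ROC}_0+\frac{\nu-\nu_c}{1-\nu_c}.$$

*(b) Subtracting is useless if the noise is white. Otherwise it helps at every $D$.*

*(c) There is a finite $D_*=D_*(\lambda,\varepsilon,\alpha)\ge0$ such that $\nu\le\nu_c$ exactly when $D\le D_*$. It is positive exactly when $\alpha>\Lambda$. Moreover $\Lambda\ge\nu$, with equality exactly when $\lambda=\varepsilon$.*

*(d) If $\lambda=\varepsilon$, the condition $\nu\le\nu_c$ is (1).*

Within this noise class, correlations beyond lag one have no effect on the boundary, even under long memory. The boundary is also the same for every false-alarm rate and every window that contains lag one.

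**Proof mechanism.** We run an erroneous copy and a clean copy backward from the same current score. The coupling keeps the erroneous copy *higher in state and lower in score*. At each lag we first couple state plus innovation by quantiles, and then couple the states by posterior quantiles.

While the states differ, the noise gap supplies slack $2A_j$ at lag $j$, where $A_j=\sum_k\phi_{jk}$. Later innovations have smaller variance, which makes coupling harder, but the slack is larger. The Durbin–Levinson identities show that the extra slack always compensates. Lag one is therefore the hardest step. Appendix A gives the full proof.

**What changes from the linear law.** Ignoring history is never optimal, and adding and subtracting can both help in the same model. Better observations move the model *into* the region where adding helps. For an asymmetric chain, the threshold differs from $\nu$ even as $D\downarrow0$.

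### 4.3 Other noise processes

Some assumption on the noise is necessary, because a small $r_2$ makes lag two useful whatever $r_1$ is. For general covariances, the linear criterion has the following counterpart.

**Proposition 1 (General Gaussian covariance).** *Assume the binary Gaussian model (2). If $r_j<\nu^j$ for some $j$, adding helps at every $D$. If the noise has a spectral density bounded away from zero, and $r_j\ge a^j$ for all $j$ and some $a>\Lambda$, adding is useless for all sufficiently small $D$.*

For a symmetric chain $\Lambda=\nu$, so the two conditions meet at $\inf_jr_j^{1/j}=\nu$.

The reduction to one lag does not require Gaussian noise. A kernel $k$ is *totally positive of order two* (TP2) if $k(a,b)k(a',b')\ge k(a,b')k(a',b)$ whenever $a\ge a'$ and $b\ge b'$.

**Proposition 2 (Non-Gaussian Markov noise).** *Keep the binary state and $Y=S+\eta$. Let $\eta$ be stationary, independent of $S$, and Markov in lag order with a continuous positive TP2 transition density. Suppose its marginal density $f$ is continuous and positive, with $f(x-1)/f(x+1)$ nondecreasing. Then adding is useless if and only if, for every $x$, the law of $Y_1$ given $Y_0=x$ is stochastically no larger under $\mathbb P_+$ than under $\mathbb P_-$.*

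Appendix B proves both propositions.

### 4.4 Beyond binary states, persistence is an interval

Let the state take values in a closed set $E\subset\mathbb R$ with at least two points. In lag order, let it be Markov with kernel $P_u(dv)=p(u,v)\,m(dv)$, where $p$ is measurable and TP2. Let $Q_u$ be the quantile function of $P_u*\mathcal N(0,2(1-\alpha^2)/D)$. Define $\nu_-(D)$ and $\nu_+(D)$ as the infimum and supremum of

$$\frac{Q_u(t)-Q_v(t)}{u-v}\qquad\text{over }u>v\text{ in }E\text{ and }0<t<1.\tag{6}$$

**Theorem 2 (The persistence interval).** *Take such a state in independent Gaussian noise with $r_j=\alpha^j$, $0\le\alpha<1$. For $u>v$, consider testing $S_0=u$ against $S_0=v$.*

*Adding is useless for every pair if $\alpha\ge\nu_+(D)$, and otherwise helps for some pair. Subtracting is useless for every pair if $\alpha\le\nu_-(D)$, and otherwise helps for some pair.*

*The interval $[\nu_-(D),\nu_+(D)]$ can only expand as $D$ increases. It is a single point $\nu$ exactly when the conditional law of $S_1-\nu S_0$ does not depend on $S_0$.*

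Among these states, a single crossover from adding to subtracting therefore occurs exactly for autoregressions with independent additive innovations. Every other state has a nondegenerate interval, inside which both directions help. Appendix C gives the proof.

### 4.5 The price of fixed signs

We return to the binary Gaussian model. Let $\mathcal E_{\rm cur}$, $\mathcal E_{\rm add}$, $\mathcal E_{\rm sgn}$ and $\mathcal E_{\rm Bayes}$ be the infimal probabilities of misclassifying $S_0$ with current-only, adding, signed and arbitrary detectors. Detectors and their signs may depend on $D$ and may use the infinite past.

**Theorem 3 (Strong signals).** *Fix the chain and the correlations, and let $D\to\infty$.*

*(a) Suppose the noise is purely nondeterministic: $(r_j)$ has a spectral density $f$ of mean one with $\sigma^2=\exp\big(\frac1{2\pi}\int_{-\pi}^{\pi}\log f\big)>0$. Then*

$$-\log\mathcal E_{\rm cur}\sim-\log\mathcal E_{\rm sgn}\sim\frac D4,\qquad-\log\mathcal E_{\rm Bayes}\sim\frac D{4\sigma^2}.$$

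*(b) Suppose $r_j\ge0$ for all $j$. Then*

$$\frac{\mathcal E_{\rm add}}{\mathcal E_{\rm cur}}\longrightarrow\frac{\pi_0\sqrt{\lambda(1-\lambda)}+\pi_1\sqrt{\varepsilon(1-\varepsilon)}}{\sqrt{\pi_0\pi_1}}.$$

*The limit is attained by thresholding $DY_0+\ell(\operatorname{sign}Y_1)$ at zero, where $\ell(1)=\log\frac{1-\varepsilon}{\varepsilon}$ and $\ell(-1)=\log\frac{\lambda}{1-\lambda}$.*

By Jensen's inequality, $\sigma^2<1$ unless the noise is white. In nonwhite noise, any decision to add, subtract or ignore each lag thus loses an exponential factor. Cancelling past noise requires removing the past state first, and the map $Y_j\mapsto Y_j-\operatorname{sign}Y_j$ is not monotone. Part (b) shows that the best adding detector asymptotically gains nothing from noise correlation. Appendix D gives the proof.

## 5 Examples

These examples are calculations from the theorems. We report no experiments.

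**Matched persistence.** Take $\lambda=\varepsilon$ and AR(1) noise with $\alpha=\nu$, so that the SNR-optimal linear filter ignores history. Both adding and subtracting help at every $D$. As $D\to\infty$, the best adding detector multiplies the error probability by $\sqrt{1-\nu^2}$. The Bayes detector multiplies the error *exponent* by $1/(1-\nu^2)$.

**A square law.** Fix $D$ and let $\lambda=\varepsilon\to0$. The left side of (1) increases with $\kappa$ and is asymptotic to $\kappa\sqrt{D/\pi}$ as $\kappa\to0$. The boundary therefore satisfies

$$\frac1{1-\alpha}\sim\frac{2D}{\pi}\cdot\frac1{(1-\nu)^2}.$$

**Numerical thresholds.** For a symmetric chain with $\nu=0.8$ and $\alpha=0.9$, equation (1) gives $0.70<D_*<0.75$. For the chain $(\lambda,\varepsilon)=(0.2,0.05)$ simulated by Anonymous (2027), $\nu=0.75$ but $\Lambda\ge\psi(-1)>0.78$.

## 6 Discussion and Conclusion

Under the assumptions of Theorem 1, a single comparison settles whether any adding rule can beat the current score. One checks whether $Y_1-\alpha Y_0$ is stochastically smaller when the current step is wrong than when it is right. If so, no choice of architecture, window or tuning within that class improves the ROC curve. If not, two scores suffice for an improvement.

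We have not identified the best adding detector at intermediate $D$. The guaranteed improvements can be small, especially near the boundary or when they rely on tail events. Theorem 3 is asymptotic in $D$. All results assume noise independent of the state, and the diagnostics of Anonymous (2027) show that real verifier scores depart from this assumption.

## A The exact boundary

Write $\gamma_s$ for the $\mathcal N(0,s^2)$ density, $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\le_{\rm st}$ for stochastic order.

### A.1 Proof of Lemma 1

(i) A randomized threshold test $\chi\in[0,1]$ based on an adding detector is nondecreasing in the history. Put $\bar\chi(x)=\mathbb E\,\chi(x,W^-+rx)$, where $r=(r_j)_{j\ge1}$. Then $\mathbb E_-\chi=\mathbb E_-\bar\chi(Y_0)$. The coupling gives $\mathbb E\,\chi(x,W^++rx)\le\bar\chi(x)+\theta$ for each $x$. Hence $\mathbb E_+\chi\le\mathbb E_+\bar\chi(Y_0)+\theta$. By the Neyman–Pearson lemma, thresholding $Y_0$ is most powerful among tests based on $Y_0$, which proves the bound.

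(ii) Let $g(w)=\Phi((w-y)/c)$, with $c>0$ small enough that $\Delta=\mathbb E_+g(W_j)-\mathbb E_-g(W_j)>0$. Set $h_\delta=Y_0+\delta g(W_j)$. For small $\delta>0$, this increases in both $Y_0$ and $Y_j$. The functions

$$F_\pm(\tau,\delta)=\mathbb P_\pm(h_\delta>\tau)=\mathbb E_\pm\Phi\big((u_\pm+\delta g(W_j)-\tau)/\sqrt R\big)$$

are smooth. At $\delta=0$ we have $\partial_\tau F_\pm=-f_\pm(\tau)$ and $\partial_\delta F_\pm=f_\pm(\tau)\mathbb E_\pm g(W_j)$, where $f_\pm$ are the densities of $Y_0$. The implicit function theorem lets us hold $F_-=q$. Along that curve, $dF_+/d\delta=f_+(\tau)\Delta>0$ at zero.

With independent $W_j^\pm$, the AUROC is

$$\mathbb E\,\Phi\Big(\big[u_+-u_-+\delta\big(g(W_j^+)-g(W_j^-)\big)\big]/\sqrt{2R}\Big).$$

Its derivative at zero is a positive multiple of $\Delta$. For subtracting, part (i) is unchanged, and part (ii) uses $\Delta<0$ and $\delta<0$. ∎

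### A.2 A one-step coupling

**Lemma 2.** *Let the laws $P_u$ have TP2 densities $p(u,\cdot)$, and let $Q_u$ be the quantile function of $P_u*\gamma_s$. On one probability space there are variables $(S^u,V^u)$ and a uniform variable $U$ such that:*

- *$S^u\sim P_u$, and $V^u-S^u\sim\mathcal N(0,s^2)$ is independent of $S^u$;*
- *$V^u=Q_u(U)$;*
- *$S^u$ is nondecreasing in $u$.*

*Proof.* We use twice the standard fact that a TP2 family of densities is stochastically increasing. First, the laws $P_u$ increase with $u$, so $V^u=Q_u(U)$ is nondecreasing in $u$.

Next, the conditional law of $S\sim P_u$, given that $S$ plus independent noise equals $w$, has density proportional to

$$p(u,v)\exp\big(wv/s^2-v^2/(2s^2)\big).$$

This is TP2 in $(u,v)$ and in $(w,v)$, so its quantiles are nondecreasing in both $u$ and $w$. Let $S^u$ be its $U'$-quantile at $w=V^u$, with $U'$ uniform and independent of $U$. Then $(S^u,V^u)$ has the required joint law, and $S^u$ is nondecreasing in $u$. The construction is jointly measurable in $(u,U,U')$. ∎

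### A.3 Lag one is the hardest step

For $0\le a<1$ and $w\ge0$, define

$$G_{a,w}=\varepsilon\mathbf 1_{[-1-a,-1+a)}-w\mathbf 1_{[-1+a,1-a)}+\lambda\mathbf 1_{[1-a,1+a)}.$$

Under $\mathbb P_\pm$ we have $W_1=S_1\mp\alpha+N_1$, and $s_1^2=R(1-\alpha^2)$. Subtracting the two distribution functions gives

$$\mathbb P_+(W_1\le y)-\mathbb P_-(W_1\le y)=(G_{\alpha,\nu}*\gamma_{s_1})(y).\tag{7}$$

By (4), $G_{\alpha,w}*\gamma_{s_1}\ge0$ everywhere exactly when $w\le\nu_c$. If $\nu>\nu_c$, equation (7) and Lemma 1(ii) show that adding helps.

Now set $w=\min(\nu,\nu_c)$ and $A_j=\sum_k\phi_{jk}$, so that $A_1=\alpha$. We claim that

$$G_{A_j,w}*\gamma_{s_j}\ge0\qquad\text{for every }j\ge1.\tag{8}$$

Let $\rho_j=\phi_{jj}\in[0,1)$. The Durbin–Levinson recursion (Brockwell & Davis, 1991, §5.2) states that $\phi_{jk}=\phi_{j-1,k}-\rho_j\phi_{j-1,j-k}$ for $k<j$, and that $s_j^2=s_{j-1}^2(1-\rho_j^2)$ with $s_0^2=R$. Summing over $k$ gives $1-A_j=\prod_{i\le j}(1-\rho_i)$. Thus $A_j\in[0,1)$ is nondecreasing and $s_j$ is nonincreasing. Put

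$$a_j=\frac{1-A_j}{s_j}=\frac1{\sqrt R}\prod_{i\le j}\sqrt{\frac{1-\rho_i}{1+\rho_i}},\qquad b_j=\frac{1+A_j}{s_j}.$$

Then $a_j$ is nonincreasing and $b_j$ is nondecreasing.

The function $x\mapsto G_{A_j,w}(s_jx)$ equals $\varepsilon$ on $[-b_j,-a_j)$, equals $-w$ on $[-a_j,a_j)$, equals $\lambda$ on $[a_j,b_j)$, and vanishes elsewhere. It is therefore pointwise nondecreasing in $j$. Its convolution with $\gamma_1$ is nonnegative for $j=1$, and hence for every $j$. Rescaling gives (8).

### A.4 Coupling the histories

Let $Z=\lambda+\varepsilon+w=1-(\nu-w)$. Consider the two laws on $\{\pm1\}$ that give $+1$ the probabilities $(\lambda+w)/Z$ and $\lambda/Z$. They form a TP2 family. Apply Lemma 2 with $s=s_j$ to obtain $(S,V)$ and $(S',V')$, respectively.

The distribution function of $V-A_j$ minus that of $V'+A_j$ is $Z^{-1}G_{A_j,w}*\gamma_{s_j}$, which is nonnegative by (8). Since $V$ and $V'$ are quantiles at the same level,

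$$V-V'\le2A_j,\qquad S\ge S',\qquad\Pr(S\ne S')=w/Z.\tag{9}$$

Start two copies of the model at $(S_0,\eta_0)=(1,-1)$ and $(S_0',\eta_0')=(-1,1)$, so that $Y_0=Y_0'=0$. At lag $j$, use fresh randomness as follows.

- If $S_{j-1}=S'_{j-1}$, give both copies the same transition and the same independent innovation.
- Otherwise, with probability $Z$, use (9). Set $(S_j,N_j)=(S,V-S)$ and $(S_j',N_j')=(S',V'-S')$.
- With the remaining probability $\nu-w$, set $S_j=1$, $S_j'=-1$ and $N_j=N_j'\sim\mathcal N(0,s_j^2)$. Call this a *failure*.

Generate both noises by (3). In each copy, conditionally on all earlier draws, the innovation is $\mathcal N(0,s_j^2)$ and is independent of the new state. When the states differ, the next states equal $+1$ with probabilities $(\lambda+w)+(\nu-w)=1-\varepsilon$ and $\lambda$. Both copies thus have the correct dynamics. Since $Y_0=Y_0'=0$, their histories have the laws of $W$ under $\mathbb P_+$ and $\mathbb P_-$.

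The probability of ever failing is

$$\theta=\sum_{k\ge0}w^k(\nu-w)=\frac{\nu-w}{1-w}.$$

Suppose no failure occurs, and assume inductively that $Y_i\le Y_i'$ for all $i<j$. Then $\eta_i'-\eta_i\ge S_i-S_i'\ge0$ for these $i$, and

$$Y_j'-Y_j=(S_j'+N_j')-(S_j+N_j)+\sum_{k=1}^j\phi_{jk}(\eta'_{j-k}-\eta_{j-k}).$$

If the states have met, the first two terms cancel and the sum is nonnegative. If they have not met, every earlier noise gap is at least $2$. The sum is then at least $2A_j$, and (9) gives $Y_j'\ge Y_j$.

The histories are therefore ordered with probability at least $1-\theta$, and Lemma 1(i) completes part (a).

### A.5 Subtraction, the threshold, and the closed form

**Part (b).** For white noise, couple the chains with $S\ge S'$ and use common noise. Then $W^+\ge W^-$, so subtracting is useless.

Otherwise, $r_j=\sum_k\phi_{jk}r_{j-k}\ge0$ by induction, and some $r_j$ is positive. With $s^2=R(1-r_j^2)$,

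$$\frac{\mathbb P_+(W_j\le y)}{\mathbb P_-(W_j\le y)}\ge\mathbb P_+(S_j=-1)\,\frac{\Phi((y+1+r_j)/s)}{\Phi((y+1-r_j)/s)}\longrightarrow\infty\qquad(y\to-\infty).$$

Lemma 1(ii) shows that subtracting helps.

**Part (c).** Write $G=G_{\alpha,\nu}$. The set of $s>0$ with $G*\gamma_s\ge0$ is closed, and further Gaussian convolution shows that it is closed upward. It omits all small $s$, because $(G*\gamma_s)(0)\to-\nu$. This gives the finite threshold $D_*$.

Integration by parts gives

$$\widehat G(t):=\int G(x)e^{tx}\,dx=\frac{e^{t\alpha}\mathbb E_-e^{tS_1}-e^{-t\alpha}\mathbb E_+e^{tS_1}}t,\qquad\widehat G(0)=2(\alpha-\nu).$$

So $\widehat G(t)>0$ exactly when $\alpha>\psi(2t)$. The function $\psi$ is continuous, equals $\nu>0$ at zero, and vanishes at $\pm\infty$. Its maximum $\Lambda\ge\nu$ is therefore attained.

If $G*\gamma_s\ge0$, its Laplace transform $\widehat G(t)e^{s^2t^2/2}$ is strictly positive, since $G\ne0$. Hence $\alpha>\Lambda$.

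Conversely, suppose $\alpha>\Lambda$. With $t=y/s^2$,

$$(G*\gamma_s)(y)=\gamma_s(y)\int G(x)e^{tx-x^2/(2s^2)}\,dx.\tag{10}$$

For $s\ge1$ and $t\ge0$, the integral is at least $\lambda\alpha e^{t-2}-2\nu e^{t(1-\alpha)}$. For $t\le0$, the same bound holds with $\varepsilon$ and $|t|$ in place of $\lambda$ and $t$. The integral is thus positive outside a compact set of $t$ that does not depend on $s$. On that set it converges uniformly to $\widehat G>0$ as $s\to\infty$. Hence $D_*>0$.

Finally, $\psi'(0)=(\varepsilon-\lambda)\nu/2$, so $\Lambda>\nu$ if $\lambda\ne\varepsilon$. If $\lambda=\varepsilon$, then $t\psi(t)=2\operatorname{artanh}(\nu\tanh(t/2))$ has derivative at most $\nu$, so $\Lambda=\nu$.

**Part (d).** If $\lambda=\varepsilon$, then $G$ is even almost everywhere, and we may replace $e^{tx}$ by $\cosh(tx)$ in (10). We have

$$G(x)\big[\cosh(tx)-\cosh(t(1-\alpha))\big]\ge0.$$

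The integral is therefore at least $\cosh(t(1-\alpha))$ times its value at $t=0$, and only $y=0$ needs checking. Since $\lambda=(1-\nu)/2$, that condition reads

$$(1+\nu)\operatorname{erf}\frac{1-\alpha}{s_1\sqrt2}\le(1-\nu)\operatorname{erf}\frac{1+\alpha}{s_1\sqrt2}.$$

Substituting $s_1^2=2(1-\alpha^2)/D$ gives (1). This completes the proof of Theorem 1. ∎

### A.6 Mixtures of geometric correlations

We include this standard argument for completeness. First take a mixture of $n$ distinct rates $a_i\in(0,1)$ with weights $\omega_i>0$. In the variable $x=2\cos\vartheta$, its spectral density is

$$f(x)=\sum_i\frac{\omega_i(a_i^{-1}-a_i)}{a_i+a_i^{-1}-x}.$$

This rational function increases between its poles, which all exceed $2$. Its $n-1$ zeros $d_k$ therefore interlace the poles, and partial fractions give

$$\frac1{f(x)}=c_0-c_1x-\sum_k\frac1{f'(d_k)(d_k-x)},\qquad c_1>0,\quad f'(d_k)>0,\quad d_k>2.$$

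Each $1/(d_k-2\cos\vartheta)$ has positive Fourier coefficients. Hence the inverse $\Omega$ of the correlation operator on $\ell^2(\mathbb Z)$ has nonpositive off-diagonal entries. It is bounded and coercive.

For $I=\{0,\dots,j\}$ and $J=\mathbb Z\setminus I$, the inverse correlation matrix on $I$ is $M=\Omega_{II}-\Omega_{IJ}\Omega_{JJ}^{-1}\Omega_{JI}$. For $c\ge\|\Omega\|$, the series $\Omega_{JJ}^{-1}=c^{-1}\sum_{k\ge0}(\mathrm{Id}-\Omega_{JJ}/c)^k$ has nonnegative entries. So $M$ has nonpositive off-diagonal entries, and $\phi_{jk}=-M_{j,j-k}/M_{jj}\ge0$.

A general $\omega\ne\delta_1$ is a weak limit of such mixtures and has nonsingular finite correlation matrices. The conclusion follows by continuity. ∎

## B Other noise processes

### B.1 Proof of Proposition 1

We have $\mathbb E_+W_j-\mathbb E_-W_j=2(\nu^j-r_j)$. If this is positive, then $W_j^+\le_{\rm st}W_j^-$ fails, and Lemma 1(ii) applies.

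For the second claim, write $W_j^\pm=S_j\mp r_j+\zeta_j$. The Gaussian sequence $\zeta$ has covariance $R\Sigma$, where $\Sigma_{jk}=r_{|j-k|}-r_jr_k$. The lower spectral bound passes to this Schur complement, so $\Sigma\succeq c\,\mathrm{Id}$ for some $c>0$. The corresponding matrix for AR(1) noise with coefficient $a\le r_1<1$ satisfies $\Sigma_a\preceq\frac{1+a}{1-a}\mathrm{Id}$. Hence $\Sigma\succeq c'\Sigma_a$ for some $c'>0$.

If $D/c'\le D_*(\lambda,\varepsilon,a)$, Appendix A.4 gives an ordered coupling for the AR(1) model of quality $D/c'$. Add to both copies the same independent Gaussian sequence with covariance $R(\Sigma-c'\Sigma_a)$. Then subtract $r_j-a^j\ge0$ from the first copy and add it to the second. The order is preserved, and the resulting laws are those of $W^\pm$. Lemma 1(i) applies, and $D_*(\lambda,\varepsilon,a)>0$ by Theorem 1(c). ∎

### B.2 Proof of Proposition 2

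*Sufficiency.* Order the states of the Markov chain $(S_j,Y_j)$ by declaring $(s,y)\preceq(s',y')$ when $s\ge s'$ and $y\le y'$. We use the following result of Kamae et al. (1977). If a Markov kernel on a Polish space with a closed partial order sends ordered points to stochastically ordered laws, then two copies started at ordered points can be coupled to remain ordered.

For $s=s'$, the required order follows from TP2, using the same next state in both copies. By transitivity, it remains to compare $(1,x)$ with $(-1,x)$. Let $F$ and $\widetilde F$ be the distribution functions of the next noise value from $x-1$ and $x+1$.

Up to null sets, every lower set has the form $\{s=1,y\le a\}\cup\{s=-1,y\le b\}$ with $-\infty\le b\le a\le\infty$. Its probability from $(1,x)$ minus its probability from $(-1,x)$ is $A(a)-B(b)$, where

$$A(a)=(1-\varepsilon)F(a-1)-\lambda\widetilde F(a-1),\qquad B(b)=(1-\lambda)\widetilde F(b+1)-\varepsilon F(b+1).$$

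The one-lag hypothesis says that $A(b)\ge B(b)$. Since $F\ge\widetilde F$, we also have $B(b)\le\nu=A(\infty)$. By TP2, $A'$ can change sign only from positive to negative. Therefore

$$A(a)\ge\min\{A(b),A(\infty)\}\ge B(b).$$

The histories given $Y_0=x$ can thus be coupled in order. The proof of Lemma 1(i) now applies, because $Y_0$ has a monotone likelihood ratio.

*Necessity.* Put $p_\pm(x)=\mathbb P_\pm(Y_1>y\mid Y_0=x)$, which is continuous in $x$ by Scheffé's lemma. Suppose $p_+(x_0)>p_-(x_0)$ for some $x_0,y$. For $\delta>0$, the adding detector $h=Y_0+\delta\mathbf 1\{Y_1>y\}$ satisfies

$$\mathbb P_\pm(h>\tau)=\mathbb P_\pm(Y_0>\tau)+\int_{\tau-\delta}^{\tau}f(x\mp1)p_\pm(x)\,dx.$$

Hold the false-alarm rate at its value for $(\tau,\delta)=(x_0,0)$. The power then has derivative $f(x_0-1)[p_+(x_0)-p_-(x_0)]>0$ at $\delta=0$, so adding is not useless. ∎

## C Proof of Theorem 2

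Given $S_0=u$, the variable $W_1$ has quantile function $Q_u-\alpha u$. Thus $\alpha\ge\nu_+$ says exactly that $W_1$ is stochastically nonincreasing in $u$, and $\alpha\le\nu_-$ says that it is stochastically nondecreasing. If either condition fails, Lemma 1(ii) gives the corresponding improvement for some pair.

For the converses, start two copies at $S_0=u>S_0'=v$ with $Y_0=Y_0'=0$. At each lag apply Lemma 2 at the two preceding states, using fresh uniform variables shared by the copies. Then $S_j\ge S_j'$ for all $j$. With $V_j=S_j+N_j$, the AR(1) recursion gives

$$Y_j-Y_j'=\alpha(Y_{j-1}-Y'_{j-1})+\big[V_j-V_j'-\alpha(S_{j-1}-S'_{j-1})\big].$$

By (6), the bracket is nonpositive if $\alpha\ge\nu_+$ and nonnegative if $\alpha\le\nu_-$. Induction orders the histories, and Lemma 1(i) applies.

For any real $a$, the inequality $Q_u-au\le Q_v-av$ is a stochastic order, as is its reverse. Both survive further Gaussian convolution. Decreasing $D$ can therefore only shrink the interval.

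The interval equals $\{\nu\}$ exactly when $Q_u-\nu u$ does not depend on $u$. Since the Gaussian characteristic function has no zeros, this holds exactly when the law of $S_1-\nu u$ under $P_u$ does not depend on $u$. ∎

## D Proof of Theorem 3

Let $b(p)$ be the Bayes error between $\mathcal N(1,R)$ and $\mathcal N(-1,R)$ with priors $p$ and $1-p$. With $z=\sqrt{D/2}$ and $l=\log\frac p{1-p}$,

$$b(p)=p\,\bar\Phi\Big(z+\frac l{2z}\Big)+(1-p)\,\bar\Phi\Big(z-\frac l{2z}\Big)\sim2\sqrt{p(1-p)}\;\bar\Phi(z).\tag{11}$$

In particular, $\mathcal E_{\rm cur}=b(\pi_1)$ satisfies $-\log\mathcal E_{\rm cur}\sim D/4$.

### D.1 Lower bounds in part (a)

Let $v_L=\operatorname{Var}(\eta_0\mid\eta_k,\,k>L)/R$. For purely nondeterministic noise, classical prediction theory gives $v_0=\sigma^2$ and $v_L\uparrow1$ (Doob, 1953, Chapter XII).

Fix $L$ and a signed detector. Let $e_j\in\{\pm1\}$ be its direction of monotonicity in $Y_j$. Condition on all states and noise values at lags beyond $L$. The vector $(\eta_0,\dots,\eta_L)$ is then Gaussian and independent of $(S_0,\dots,S_L)$. Its covariance is $RC$, with $C_{jj}=v_{L-j}\le v_L$. Cauchy–Schwarz gives $|C_{0j}|\le v_L$.

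Compare the two state patterns

$$(1,-e_1,\dots,-e_L)\qquad\text{and}\qquad(-1,e_1,\dots,e_L).$$

Each has conditional probability at least $c^{L+1}$, where $c=\min(\lambda,\varepsilon)$. Given also $Y_0=x$, the law of $(Y_1,\dots,Y_L)$ under the first pattern is a translate of its law under the second. The shift in coordinate $j$ is $-2e_j-2C_{0j}/v_L$, whose product with $e_j$ is nonpositive.

At each $x$, the detector is therefore no more likely to declare an error under the first pattern than under the second. As in Lemma 1(i), its two conditional error probabilities sum to at least the minimum for tests based on $Y_0$. Hence

$$\mathcal E_{\rm sgn}\ge2c^{L+1}\,\bar\Phi\Big(\sqrt{D/(2v_L)}\Big).\tag{12}$$

Let $D\to\infty$ and then $L\to\infty$. Together with $\mathcal E_{\rm sgn}\le\mathcal E_{\rm cur}$, this gives the signed exponent.

For $L=0$ the argument uses no monotonicity. It gives $\mathcal E_{\rm Bayes}\ge2c\,\bar\Phi\big(\sqrt{D/(2\sigma^2)}\big)$.

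### D.2 The Bayes upper bound

Let $T_n$ be the noise correlation matrix on lags $0,\dots,n$. Estimate $(S_0,\dots,S_n)$ by maximum likelihood from this window. A union bound gives

$$\mathcal E_{\rm Bayes}\le2^n\,\bar\Phi\Big(\sqrt{D\Delta_n/2}\Big),\qquad\Delta_n=\min\big\{d^\top T_n^{-1}d:\ d\in\{0,\pm1\}^{n+1},\ d_0\ne0\big\}.$$

It suffices to show that $\liminf_n\Delta_n\ge1/\sigma^2$. Fix $K$, and put $\sigma_K^2=\operatorname{Var}(\eta_0\mid\eta_1,\dots,\eta_K)/R$.

Suppose some nonzero entry of $d$ is followed by $K$ zeros. In the identity $d^\top T_n^{-1}d=\sup_x(2x^\top d-x^\top T_nx)$, restrict $x$ to those $K+1$ coordinates. This gives $d^\top T_n^{-1}d\ge(T_K^{-1})_{00}=1/\sigma_K^2$.

Otherwise $d$ has at least $n/K$ nonzero entries, and

$$d^\top T_n^{-1}d\ge\frac{\|d\|^2}{\|T_n\|}\ge\frac{n/K}{1+2\sum_{j=1}^n|r_j|}.$$

This tends to infinity, since $r_j\to0$ by the Riemann–Lebesgue lemma.

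Thus $\liminf_n\Delta_n\ge1/\sigma_K^2$ for every $K$. Since $\sigma_K^2\downarrow\sigma^2$, part (a) follows.

### D.3 Proof of part (b)

Condition on all the earlier states $(S_j)_{j\ge1}$. The log-odds of $S_0=1$ are then $\ell(S_1)$. Under $S_0=\pm1$ we have $W_j=S_j\mp r_j+\zeta_j$, with the same law for $\zeta$. Since $r_j\ge0$, a common $\zeta$ gives $W^+\le W^-$.

By the proof of Lemma 1(i), every adding test is conditionally dominated by a test based on $Y_0$. At every $D$, therefore,

$$\mathcal E_{\rm add}\ge\pi_0b(\lambda)+\pi_1b(1-\varepsilon).\tag{13}$$

The right side is the error probability of the test $DY_0+\ell(S_1)>0$. Replacing $S_1$ by $\operatorname{sign}Y_1$ gives an adding detector, because $\nu>0$ implies $\ell(1)>\ell(-1)$.

Put $c_1=\max|\ell(\pm1)|$. The two tests can differ only if $|Y_0|\le c_1/D$ and $\operatorname{sign}Y_1\ne S_1$. These events force $|\eta_0|+|\eta_1|\ge2-c_1/D$. For large $D$, that event has probability at most

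$$4\,\bar\Phi\left(\frac{2-c_1/D}{\sqrt{2R(1+\alpha)}}\right)=\exp\left(-\frac{(1+o(1))D}{2(1+\alpha)}\right)=o\Big(\bar\Phi\big(\sqrt{D/2}\big)\Big),$$

where the last step uses $\alpha<1$. The bound (13) is thus asymptotically attained, and (11) gives the stated ratio. ∎
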